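# Minimax Estimators that Shift Towards a Hypersphere when the Loss Need Not Be Concave

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let $X$ have a positive density $f(\|X-\theta\|)$ on $\mathbb R^p$, $p\ge3$. Bock obtained minimax estimators that shift $X$ towards a ball when $p\ge5$ and the loss is concave in squared error. Here concavity is removed, under conditions on $f$, for monotone shifts that stop at the surface of the ball and have shrinkage constant at most $a$. An explicit inequality on $f$ is shown to make the error stochastically smaller than that of $X$. If $f$ is also nonincreasing, the estimators are minimax for all nondecreasing losses at once. For the multivariate $t$ distribution with $\nu$ degrees of freedom, the whole class has this property if and only if $a\le 2(p-2)\nu/(\nu+p)$. This is proved for every ball when $\nu\le p-4$, and for all sufficiently large balls otherwise. For a smooth nonincreasing density and one left-continuous nondecreasing loss satisfying moment conditions, some range of $a$ serves for every ball, and the best bound on $a$ is found in the limit of large balls.

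Key Words and Phrases. Minimax estimation, spherical symmetry, shrinkage towards a ball, nonconcave loss, universal domination, positive part estimator.

AMS subject classifications. Primary 62C20; Secondary 62C15, 62H12.

## Section 1. Introduction

A random vector $X$ in $\mathbb R^p$ is observed with density $f(\|X-\theta\|)$, and $\theta$ is to be estimated under the loss

$$L(\theta,\hat\theta)=\ell(\|\hat\theta-\theta\|^2),$$

where $\ell$ is nonnegative and nondecreasing. Throughout, $p\ge3$, $k=p-2$, and $f$ is positive on $(0,\infty)$. When $f$ is nonincreasing, $X$ is a minimax estimator with constant risk (Lemma 6).

Suppose that $\theta$ is thought to lie in a ball of radius $G\ge0$. Its center may be taken to be the origin. An estimator that shifts $X$ towards the nearest point of the ball has the form

$$\delta(X)=\Big(1-\frac{r(\|X\|)}{\|X\|^2}\Big)X,\qquad r=0\text{ on }[0,G].\tag{1}$$

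Bock [3, Theorem 4] proved that (1) dominates $X$ if $p\ge5$, $\ell$ is concave, $r$ is nondecreasing, $r(x)/x^2$ is nonincreasing for $x>G$, and $r$ stays below a bound depending on $f$ and $\ell$. As in Brandwein and Strawderman [4], [5], concavity serves to reduce the problem to squared error. It excludes powers of the error above the second, as well as the probability that the error exceeds a tolerance. The extension to smooth convex sets by Kuriki and Takemura [11] concerns normal observations and squared error.

This paper dispenses with concavity and allows $p=3,4$. Let $\mathcal D(G,a)$ be the class of estimators (1) such that

(i) $r$ is nondecreasing, is not identically zero, and satisfies $0\le r\le a$;

(ii) $\psi(x)=x-r(x)/x$, with $\psi(0)=0$, is nondecreasing on $[0,\infty)$.

The class grows with $a$ and shrinks as $G$ increases. Each of Bock's estimators with $r\le a$ belongs to it once the shift is stopped at the surface of the ball, that is, once $r(x)$ is replaced by $\min\{r(x),x(x-G)\}$ for $x>G$.

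Section 2 gives an explicit condition under which every member of $\mathcal D(G,a)$ is at least as good as $X$ for all nondecreasing losses simultaneously. In several cases the resulting bound on $a$ is also necessary. Hwang [8] introduced this notion of universal domination, showed its equivalence to a stochastic ordering of the errors, and established it for certain positive part estimators that shrink towards a point under $t$ errors. Brown and Hwang [7] showed that it is impossible for the spherical normal distribution. Section 3 therefore treats one loss at a time, under smoothness and moment conditions that admit the normal.

The hypotheses on $f$ are stronger than those Bock needs for concave loss, and Bock's explicit constants for a concave loss and a small ball are not superseded.

The proofs work along rays from the center of the ball, as do those of Hwang and Casella [9] and Hwang and Chen [10] for confidence sets. The new step is Lemma 2 of the Appendix. It uses a linear fractional map to match each observation that the shift carries out of a neighborhood of $\theta$ with one that it carries in.

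## Section 2. Domination for all nondecreasing loss functions

For an estimator $\delta$ and $c>0$, put

$$\Delta(c,\theta)=P_\theta(\|\delta(X)-\theta\|\le c)-P_\theta(\|X-\theta\|\le c).$$

Say that $\delta$ *dominates $X$ universally* if $\Delta\ge0$ everywhere and $\Delta>0$ somewhere. Its risk is then at most that of $X$ for every nondecreasing $\ell$. If $f$ is nonincreasing, it is minimax for every such $\ell$.

Write

$$\rho(s,\alpha)=\tfrac12\big(s+\sqrt{s^2+4\alpha}\big),\qquad \rho_0=\rho(G,a),\qquad h=\rho_0-G=a/\rho_0 .$$

No member of $\mathcal D(G,a)$ moves an observation farther than $h$, and $h\le\min(\sqrt a,\,a/G)$. When $f$ is differentiable, set

$$\kappa(t)=-f'(t)/f(t),\qquad \omega(t)=\kappa(t)/t .$$

Call $f$ *regular* if it is nonincreasing and continuously differentiable on $(0,\infty)$.

### Subsection 2a: Exact ranges for positive part estimators

The member of $\mathcal D(G,a)$ that shifts the most is Bock's positive part estimator

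$$\delta^+(X)=\begin{cases}X,&\|X\|\le G,\\ GX/\|X\|,&G<\|X\|\le\rho_0,\\ (1-a/\|X\|^2)X,&\|X\|>\rho_0 .\end{cases}$$

For regular $f$, the results of the next subsection show that $\delta^+$ dominates $X$ universally

$$\text{if}\quad a\le\inf_{t>0}\Big\{\frac{2k}{\omega(t)}-t^2\Big\},\qquad\text{and only if}\quad a\le\inf_{t>0}\frac{2k}{\omega(t)} .$$

The two bounds coincide for the $t$ distribution with $\nu\le p-4$ degrees of freedom. For that distribution the problem is thus solved for every $G$, including the case $G=0$ considered by Hwang [8]. A second sufficient condition covers tails as light as $\exp(-Ct\log t)$.

The importance of $\omega$ for a fixed $c$ was recognized by Hwang and Chen [10]. The method of [9], which they extended, is to show that $\Delta(c,\theta)$ increases with $a$. By Lemma 4, $\Delta$ is asymptotically proportional to $a\{2k-a\omega(c)\}$ for distant $\theta$. That method therefore cannot reach beyond half of the necessary bound.

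### Subsection 2b: A general shrinkage function

The first theorem requires neither smoothness nor monotonicity of $f$, and no moments.

**Theorem 1.** Let $p\ge3$, $G\ge0$ and $a>0$. Suppose that

$$f(s)\le\Big(1+\frac{t^2-s^2}{a}\Big)^{p-2}f(t)\qquad\text{whenever }0<s<t\le s+h.\tag{2}$$

Then every $\delta\in\mathcal D(G,a)$ dominates $X$ universally. For each $c>0$, $\Delta(c,\theta)>0$ when $\|\theta\|$ is sufficiently large. If $f$ is nonincreasing, $\delta$ is minimax for every nondecreasing loss.

**Remarks.** (1) As in [3], both $\delta$ and $X$ may be replaced inside the ball by any common estimator. This leaves $\Delta$ unchanged.

(2) If $G^2\ge a$, the theorem also holds for Bock's estimators with $r\le a$ that are not stopped at the surface, provided $h$ is replaced by $a/G$ in (2). The change in the proof is given after Lemma 1.

**Proof of Theorem 1.** The notation is that of the Appendix. The difference $\Delta(c,\theta)$ is an integral of contributions $\Gamma$ from the rays that meet the ball $B=\{z:\|z-\theta\|\le c\}$. Let such a ray meet $B$ in $[s_1,s_2]$. By Lemma 1, $\Gamma\ge0$ if $s_1\le G$. Otherwise $\Gamma\ge\Gamma_\alpha$ with $\alpha=\alpha(s_1)\le a$, and $\Gamma_\alpha=0$ if $\alpha=0$ or $s_1=s_2$.

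In the remaining case Lemma 2 applies. The function $\rho(s,\alpha)-s$ decreases in $s$ and increases in $\alpha$, so $h_1\le h$. The radii in (8) therefore satisfy $R<R'\le R+h$. Since $\alpha\le a$, condition (2) makes the integrand in (8) nonnegative, and $\Gamma_\alpha>0$. Hence $\Delta\ge0$.

If $\|\theta\|$ is large, every ray meeting $B$ has $\alpha(s_1)>0$, because $s_1\ge\|\theta\|-c$ and $r$ is eventually positive. Then $\Delta>0$. Minimaxity follows from Lemma 6. q.e.d.

**Corollary 1.** Let $f$ be continuously differentiable on $(0,\infty)$. Then (2) holds if either

(a) $\kappa(t)\le 2kt/(a+t^2)$ for all $t>0$, or

(b) $\kappa(t)\le (k/h)\log(1+2t/\rho_0)$ for all $t>0$.

**Proof.** In case (a), integration gives

$$\frac{f(s)}{f(t)}\le\Big(\frac{a+t^2}{a+s^2}\Big)^k\le\Big(1+\frac{t^2-s^2}a\Big)^k .$$

In case (b), use the concavity of the logarithm twice, together with $t-s\le h$ and $h\rho_0=a$:

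$$\log\frac{f(s)}{f(t)}=\int_s^t\kappa(v)\,dv\le k\,\frac{t-s}{h}\log\Big(1+\frac{s+t}{\rho_0}\Big)\le k\log\Big(1+\frac{t^2-s^2}a\Big).\tag{3}$$

q.e.d.

The bound in (b) behaves like $2kt/a$ as $t\to0$ and like $(k/h)\log t$ as $t\to\infty$. The next theorem shows that neither coefficient can be raised. Its second part is a quantitative form of the large-radius idea of Brown and Hwang [7].

**Theorem 2.** Let $f$ be regular, and suppose that $\Delta\ge0$ everywhere for $\delta^+$. Then

$$\sup_{t>0}\omega(t)\le\frac{2k}{a}\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{\kappa(t)}{\log t}\le\frac kh .$$

**Proof.** The first inequality follows from Lemma 4(a) on letting $\|\theta\|\to\infty$ with $c$ fixed.

For the second, fix a unit vector $e$ and $0<\eta<h/3$. Take $\theta=(G+\eta+c)e$, so that $B$ does not meet the ball $\{\|z\|\le G\}$. The cap

$$U=\{z:\|z\|<\rho_0,\ z\cdot e>\rho_0-\eta\}$$

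has positive volume, and $\delta^+$ maps it into that ball, hence outside $B$. For large $c$, every $z\in U$ satisfies $\|z-\theta\|\le c-h+3\eta$. Since $\|\theta\|\ge c$, Lemma 5 gives

$$0\le\Delta(c,\theta)\le Cc^kf(c)-\operatorname{vol}(U)\{f(c-h+3\eta)-f(c)\}.$$

Thus $\int_{c-h+3\eta}^c\kappa(t)\,dt\le k\log c+O(1)$, and the lower limit is at most $k/(h-3\eta)$. Let $\eta\to0$. q.e.d.

For large balls, the first of these necessary conditions gives the right bound on $a$ for a wide class of densities.

**Theorem 3.** Let $f$ be regular, with $\Omega=\sup\omega<\infty$ and $\kappa(t)=O(\log t)$ as $t\to\infty$. Put $A=2k/\Omega$.

(a) If $a<A$, then for all sufficiently large $G$ every member of $\mathcal D(G,a)$ dominates $X$ universally.

(b) Suppose also that $\omega(t)\le\Omega\{1-\gamma\min(t^2,1)\}$ for some $\gamma>0$ and all $t>0$. Then there is a finite $G_0$ such that, for $G\ge G_0$, all members of $\mathcal D(G,a)$ dominate $X$ universally if and only if $a\le A$. The same equivalence holds for $\delta^+$ alone.

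**Proof.** For $\rho>0$, let $\kappa_\rho(t)=(k\rho/a)\log(1+2t/\rho)$. Thus $\kappa_{\rho_0}$ is the bound in Corollary 1(b). The inequality $\log(1+z)\ge2z/(2+z)$ for $z\ge0$ gives

$$\kappa_\rho(t)\ge\frac{2kt}{a(1+t/\rho)} .\tag{4}$$

The hypotheses imply $\kappa(t)\le C\log(1+t)$ for all $t$. Fix $\gamma>0$. If $\rho\ge1$ and $t\ge\gamma\rho$, then

$$\log(1+t)\le\log\rho+\log(1+2t/\rho)\le\Big(1+\frac{\log\rho}{\log(1+2\gamma)}\Big)\log(1+2t/\rho).$$

Consequently, for all large $\rho$,

$$\kappa(t)\le\kappa_\rho(t)\qquad\text{for }t\ge\gamma\rho.\tag{5}$$

For (a), take $\gamma=A/a-1$. By (4), $\kappa_\rho(t)\ge\Omega t\ge\kappa(t)$ for $t\le\gamma\rho$. Together with (5), this verifies Corollary 1(b) when $G$ is large.

For (b), necessity is Theorem 2. For sufficiency take $a=A$. As in the proof of Theorem 1, it is enough to show that $\Gamma_\alpha>0$ whenever $s_1$ is large, $s_2>s_1$ and $0<\alpha\le A$. For $\alpha\le A/2$ this follows from the proof of (a), so let $\alpha>A/2$.

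If $1/(\gamma\rho_1)\le t\le\gamma\rho_1$, then $t/\rho_1\le\gamma\min(t^2,1)$, and (4) gives

$$\kappa_{\rho_1}(t)\ge\Omega t(1-t/\rho_1)\ge\kappa(t).$$

With (5), it follows that

$$\kappa(t)\le\kappa_{\rho_1}(t)\le(k/h_1)\log(1+2t/\rho_1)\qquad\text{for all }t\ge1/(\gamma\rho_1).$$

Recall that $m=(s_1+s_2)/2$ and $w=(s_2-s_1)/2$.

Case 1: $w\ge(A+1/\gamma)/\rho_1$. Every radius $R$ in (8) satisfies $R\ge w-h_1\ge1/(\gamma\rho_1)$. Calculation (3), with $(\alpha,\rho_1,h_1)$ in place of $(a,\rho_0,h)$, shows that the integrand in (8) is nonnegative. Hence $\Gamma_\alpha>0$.

Case 2: $w<(A+1/\gamma)/\rho_1$. For large $s_1$ we have $m\le2\rho_1$, so $w\le2(A+1/\gamma)/m$. Lemma 3 gives $\Gamma_\alpha>0$. q.e.d.

**Examples.**

(1) For the multivariate $t$ distribution, $f(t)\propto(1+t^2/\nu)^{-(\nu+p)/2}$, so

$$\omega(t)=\frac{\nu+p}{\nu+t^2},\qquad A=\frac{2(p-2)\nu}{\nu+p}.$$

If $\nu\le p-4$, then $\nu+p\le2k$, and Corollary 1(a) holds for all $a\le A$. By Theorem 2, **$0<a\le A$ is the exact range of universal domination for every $G\ge0$.** For the Cauchy distribution with $p\ge5$, the range is $0<a\le2(p-2)/(p+1)$.

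For any $\nu>0$ and $p\ge3$, Theorem 3(b) applies with $\gamma=1/(\nu+1)$. The same range is therefore exact for all large $G$. For an arbitrary $G$, (4) shows that Corollary 1(b) holds if $a+ht\le A(1+t^2/\nu)$ for all $t$, that is, if

$$a+\frac{\nu+p}{8(p-2)}\,h^2\le A .$$

(2) For $f(t)\propto\exp(-\sqrt{1+t^2})$ we have $\omega(t)=(1+t^2)^{-1/2}$. By Theorem 3(b), the exact range for all large $G$ is $0<a\le2(p-2)$.

(3) Given any $p\ge3$, $G$ and $a$, define $f$ by equality in Corollary 1(b). This density is log-concave, its tails are lighter than exponential, and $\omega(0+)=2k/a$. Theorems 1 and 2 show that $(0,a]$ is the exact range for this $f$ and $G$.

## Section 3. A single nondecreasing loss function

When only one loss is of interest, the tails of $f$ may be light. Let $\ell$ be finite, nondecreasing, left-continuous and not identically zero, with $\ell(0)=\ell(0+)=0$. Define a measure $\mu$ on $(0,\infty)$ by $\mu((0,t))=\ell(t^2)$. If the risk of $X$ is finite, then

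$$E_\theta\,\ell(\|X-\theta\|^2)-E_\theta\,\ell(\|\delta(X)-\theta\|^2)=\int\Delta(c,\theta)\,\mu(dc).\tag{6}$$

Put

$$M(c)=\sup\{-f'(t)/t:\ t>0,\ |t-c|\le1\}.$$

**Theorem 4.** Let $p\ge3$, let $f$ be regular with $\omega$ bounded near zero, and let $\ell$ be as above. Assume that the risk of $X$ and $\int c^p\{f(c)+M(c)\}\,\mu(dc)$ are finite. Define

$$a^*=2(p-2)\,\frac{\int c^pf(c)\,\mu(dc)}{\int c^{p-1}\{-f'(c)\}\,\mu(dc)}\in(0,\infty].$$

(a) There is an $a_0>0$ such that, for every $G\ge0$, each member of $\mathcal D(G,a_0)$ dominates $X$ and is minimax.

(b) If $a<a^*$, then for all sufficiently large $G$ each member of $\mathcal D(G,a)$ dominates $X$ and is minimax.

(c) If $a>a^*$, then $\delta^+$ is not minimax for any $G$.

**Remark.** Expansions of the risk at distant $\theta$, of the kind that produce $a^*$, go back to Brown [6] and Berger [2]. What is added here is a bound that is uniform over the class $\mathcal D(G,a)$, together with control of the remaining values of $\theta$.

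**Examples.**

(1) For the standard normal distribution $-f'(c)=cf(c)$, so $a^*=2(p-2)$ whatever the loss. The moment conditions hold if $\ell(t)=O(e^{\gamma t})$ for some $\gamma<1/2$, and in particular for $\|\hat\theta-\theta\|^q$ with any $q>0$. Bock's bound, valid for all $G$ when $q\le2$ and $p\ge5$, is $2(p+q-4)$.

(2) For the $t$ distribution and the loss $\|\hat\theta-\theta\|^q$ with $0<q<\nu$, integration by parts gives

$$a^*=\frac{2(p-2)\,E_0\|X\|^q}{(p+q-2)\,E_0\|X\|^{q-2}}=\frac{2(p-2)\nu}{\nu-q}.$$

Where Bock's theorem applies, its bound is the smaller number $2(p+q-4)\nu/(\nu-q+2)$, again for all $G$.

**Proof of Theorem 4.** Write $\lambda=\|\theta\|$ and fix $0<a<a^*$. Consider the members of $\mathcal D(0,a)$ that move no observation farther than $1$. We claim that there is a $\Lambda\ge1$, common to all of them, such that (6) is nonnegative for $\lambda\ge\Lambda$, and is positive if in addition $\alpha(\lambda)>0$.

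If $\alpha(\lambda)=0$, then $\Delta\ge0$ by Lemma 4(b). If the claim failed, there would therefore be sequences $\delta_j$ and $\theta_j$ with $\lambda_j\to\infty$, $\alpha_j=\alpha_j(\lambda_j)>0$ and $\int\Delta_j\,d\mu\le0$. By Lemma 4(b), the functions $\lambda_j^2\Delta_j/\alpha_j$ have the integrable lower bound $-Cc^pM(c)$. Since $f'\le0$ and $\alpha_j\le a$, Lemma 4(a) and Fatou's lemma yield

$$\liminf_j\frac{\lambda_j^2}{\alpha_j}\int\Delta_j\,d\mu\ge\frac{v_p}2\int c^p\Big\{2kf(c)+\frac{af'(c)}c\Big\}\mu(dc)>0 .$$

This contradiction proves the claim.

For (b), take $G\ge\max(\Lambda,a)$, so that $h\le1$. The claim covers $\lambda\ge G$, with strict improvement for large $\lambda$. If $\lambda\le G$, every ray meeting $B$ has $s_1\le G$, and $\Delta\ge0$ by Lemma 1.

For (a), let $\Omega_1=\sup\{\omega(t):t\le\Lambda+1\}$. Choose $a_0\le\min(a,1)$ so small that

$$\Omega_1v/2\le k\log(1+v/a_0)$$

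at $v=2\Lambda+1$. By concavity the inequality then holds for all $0\le v\le2\Lambda+1$. Let $\delta\in\mathcal D(0,a_0)$. The claim covers $\lambda\ge\Lambda$, so suppose $\lambda<\Lambda$. If $c\ge\lambda$, then $s_1=0$ on every ray and $\Delta\ge0$. If $c<\lambda$, the radii in (8) satisfy $R\le\Lambda$ and $R'\le R+1$. Hence $v=R'^2-R^2\le2\Lambda+1$, and

$$\log\{f(R)/f(R')\}\le\Omega_1v/2\le k\log(1+v/a_0).$$

Lemmas 1 and 2 again give $\Delta\ge0$. Minimaxity in (a) and (b) follows from Lemma 6.

For (c), Lemma 5 bounds $\lambda^2\Delta$ above by the integrable function $Cc^pf(c)$. Lemma 4(a) and the reverse Fatou lemma give

$$\limsup_{\lambda\to\infty}\lambda^2\int\Delta\,d\mu\le\frac{av_p}2\int c^p\Big\{2kf(c)+\frac{af'(c)}c\Big\}\mu(dc)<0 .$$

So the risk of $\delta^+$ exceeds the constant risk of $X$ for large $\lambda$. q.e.d.

## Appendix

Fix $\theta$ and $c$. Let $\lambda=\|\theta\|$ and $B=\{z:\|z-\theta\|\le c\}$, and let $v_p$ be the volume of the unit ball. For a unit vector $u$, put $I=\{x\ge0:xu\in B\}$ and $F(x)=f(\|xu-\theta\|)$. In polar coordinates, $\Delta(c,\theta)$ is the integral over the unit sphere of

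$$\Gamma=\int_0^\infty\{1_I(\psi(x))-1_I(x)\}\,x^{p-1}F(x)\,dx .$$

If $I$ is empty, then $\Gamma=0$. Otherwise $I=[s_1,s_2]$ with $s_1\le\lambda$. Put

$$m=\theta\cdot u,\qquad b=\sqrt{\lambda^2-m^2},\qquad w=\sqrt{c^2-b^2}.$$

Then $\|xu-\theta\|^2=(x-m)^2+b^2$. When $s_1>0$ we have $s_1=m-w$ and $s_2=m+w$. In that case, for $\alpha\ge0$, let $\rho_i=\rho(s_i,\alpha)$ and $h_i=\rho_i-s_i=\alpha/\rho_i$, and define

$$\Gamma_\alpha=\int_{\rho_1}^{\rho_2}x^{p-1}F(x)\,dx-\int_{s_1}^{s_2}x^{p-1}F(x)\,dx.\tag{7}$$

**Lemma 1.** Let $\delta\in\mathcal D(G,a)$. There is a nondecreasing function $\alpha(s)$ on $(0,\infty)$, depending only on $\delta$ and satisfying $r(s)\le\alpha(s)\le a$, with the following properties.

(a) If $s_1\le G$, then $\Gamma\ge0$.

(b) If $s_1>0$, then $\Gamma\ge\Gamma_\alpha$ for every $\alpha\in[\alpha(s_1),\alpha(s_2)]$.

For $\delta^+$ and $s_1>G$, one has $\alpha(s_1)=a$ and $\Gamma=\Gamma_a$.

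**Proof.** If $s_1\le G$ and $x\in I$, then $s_1=\psi(s_1)\le\psi(x)\le x$. So $\psi(x)\in I$, which proves (a).

The function $\psi$ cannot jump down because it is nondecreasing, and it cannot jump up because $r$ is nondecreasing. Also $0\le\psi(x)\le x$ and $\psi(x)\to\infty$. Thus $\psi$ is continuous, and $T(s)=\max\{x:\psi(x)=s\}$ is well defined, increasing and at least $s$. Put $\alpha(s)=r(T(s))$, so that $T(s)=\rho(s,\alpha(s))$. For $\alpha(s_1)\le\alpha\le\alpha(s_2)$,

$$\psi^{-1}(I)\supset[T(s_1),T(s_2)]\supset[\rho_1,\rho_2].$$

This proves (b). For $\delta^+$ and $s_1>G$, both inclusions are equalities with $\alpha=a$. q.e.d.

**Remark.** Consider an unstopped estimator of Bock's with $r\le a\le G^2$. On $(G,\infty)$ the function $\psi(x)=x\{1-r(x)/x^2\}$ is nonnegative, nondecreasing and continuous. If $s_1\le\psi(G+)$, then $\psi(I)\subset I$ and $\Gamma\ge0$. Otherwise define $T$ from the restriction of $\psi$ to $(G,\infty)$. Then (b) holds, and for $\alpha=\alpha(s_1)$ we have $\rho_1=T(s_1)>G$, so $h_1\le a/G$. The proof of Theorem 1 needs nothing more.

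**Lemma 2.** Let $0<s_1<s_2$ and $\alpha>0$, and put $y=\min(\rho_1,s_2)$. With each $x\in(s_1,y)$ one can associate a point $x'>x$ such that the radii $R=\|xu-\theta\|$ and $R'=\|x'u-\theta\|$ satisfy

$$R\le c\le R',\qquad 0<R'-R\le h_1,\qquad R'^2-R^2\le h_1(2w+h_1),$$

and

$$\Gamma_\alpha>\int_{s_1}^{y}x^{p-1}\Big\{\Big(1+\frac{R'^2-R^2}{\alpha}\Big)^kf(R')-f(R)\Big\}\,dx.\tag{8}$$

**Proof.** Let $y'=\max(\rho_1,s_2)$. After any common part of the two intervals in (7) is cancelled,

$$\Gamma_\alpha=\int_{y'}^{\rho_2}x^{p-1}F(x)\,dx-\int_{s_1}^{y}x^{p-1}F(x)\,dx.\tag{9}$$

Put $N=\rho_1+\rho_2$ and $P=\rho_1\rho_2+\alpha$, and define $x'$ by

$$(N-x)(N-x')=P .$$

This is a decreasing involution of $(-\infty,N)$. Because $N-s_1=P/\rho_1$ and $N-s_2=P/\rho_2$, it exchanges $s_1$ with $\rho_2$ and $s_2$ with $\rho_1$. It therefore maps $[s_1,y]$ onto $[y',\rho_2]$, which shows that $R\le c\le R'$.

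For $s_1<x<y$, set $d=x'-x>0$ and $\sigma=x+x'-2m$. We have

$$\Big|\frac{dx'}{dx}\Big|=\frac{N-x'}{N-x}<1 .$$

So $\sigma$ increases with $x$, from $h_2$ at $s_1$ to $h_1$ at $y$. In particular $0<\sigma\le h_1$ and $x+x'\le\rho_1+s_2<N$. Hence

$$x'(N-x')-x(N-x)=d\,(N-x-x')>0,$$

which says that

$$|dx'/dx|>x/x'.\tag{10}$$

Next,

$$R'^2-R^2=(x'-m)^2-(x-m)^2=\sigma d .$$

The triangle inequality gives $d\le R+R'$, so $0<R'-R\le\sigma\le h_1$. Also $d\le\rho_2-s_1\le2w+h_1$, which gives the bound on $R'^2-R^2$. Finally, $x\le\rho_1=\alpha/h_1\le\alpha/\sigma$, so

$$\frac{x'}x=1+\frac dx\ge1+\frac{R'^2-R^2}{\alpha}.\tag{11}$$

Substitute $x'$ for the variable in the first integral of (9). By (10),

$$\Gamma_\alpha>\int_{s_1}^yx^{p-1}\{(x'/x)^kf(R')-f(R)\}\,dx,$$

and (11) gives (8). q.e.d.

**Lemma 3.** Let $f$ be regular with $\omega\le2k/A$, and let $C>0$. For all sufficiently large $m$, $\Gamma_\alpha>0$ whenever $A/2\le\alpha\le A$, $0<w\le C/m$ and $b\ge0$.

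**Proof.** Since $\omega\le2k/\alpha$, the product $F(x)\exp\{k(x-m)^2/\alpha\}$ is a nondecreasing function of $|x-m|$. The difference $1_{[\rho_1,\rho_2]}-1_{[s_1,s_2]}$ is nonpositive for $|x-m|\le w$ and nonnegative elsewhere. So $\Gamma_\alpha$ is at least a positive multiple of the value of (7) with $F(x)$ replaced by $\exp\{-k(x-m)^2/\alpha\}$.

In the first integral of that expression put $x=\rho(m+t,\alpha)$ and $\varepsilon=\alpha/x^2$. Then

$$x=\frac{m+t}{1-\varepsilon},\qquad dx=\frac{dt}{1+\varepsilon},\qquad x-m=t+\frac\alpha x .$$

The expression becomes

$$m^{p-1}\int_{-w}^we^{-kt^2/\alpha}(1+t/m)^{k+1}(e^{g}-1)\,dt,\tag{12}$$

where

$$g=-(k+1)\log(1-\varepsilon)-\log(1+\varepsilon)-k\varepsilon-2kt/x .$$

Let $x_0=\rho(m,\alpha)$. Uniformly over the stated ranges, $t=O(m^{-1})$, $x_0=m+O(m^{-1})$ and $x=x_0+t+O(m^{-3})$. Therefore

$$g=\frac{p\alpha^2}{2m^4}-\frac{2kt}{x_0}+\frac{2kt^2}{m^2}+O(m^{-6}),$$

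and

$$(1+t/m)^{k+1}(e^g-1)=\frac{p\alpha^2}{2m^4}-\frac{2kt}{x_0}+\{2k+2k^2-2k(k+1)\}\frac{t^2}{m^2}+O(m^{-6}).$$

The coefficient in braces is zero, and the odd term contributes nothing to (12). Since $\alpha\ge A/2$, the first term exceeds the remainder for large $m$. q.e.d.

**Lemma 4.** Let $f$ be regular and $\delta\in\mathcal D(0,a)$, and write $\bar\alpha=\alpha(\lambda)$.

(a) For fixed $c$, as $\lambda\to\infty$,

$$\Delta(c,\theta)\ge\frac{\bar\alpha v_pc^p}{2\lambda^2}\Big\{2kf(c)+\frac{\bar\alpha f'(c)}c+o(1)\Big\},$$

uniformly in $\delta$. For $\delta^+$ with $G$ fixed, equality holds with $\bar\alpha=a$.

(b) Suppose that $\omega$ is bounded near zero, $\lambda\ge1$, and $\delta$ moves no observation farther than $1$. Then

$$\Delta(c,\theta)\ge-C\bar\alpha c^pM(c)/\lambda^2\qquad\text{for all }c>0,$$

where $C$ depends only on $p$ and $a$.

**Proof.** If $c\ge\lambda$, then $\Delta\ge0$ by Lemma 1(a). Assume $c<\lambda$, and let $S$ be the area of the unit sphere in $\mathbb R^{p-1}$. Indexing the rays by $b$ gives

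$$\Delta(c,\theta)=\frac{S}{\lambda^k}\int_0^c\Gamma\,\frac{b^k}{m}\,db.\tag{13}$$

(a) The estimates below are uniform in $0\le b\le c$ and $0<\alpha\le a$. We have $s_i=\lambda+O(1)$ and $h_i=(\alpha/s_i)\{1+O(\lambda^{-2})\}$. For $0\le v\le h_i$,

$$(s_i+v)^{p-1}=s_i^{p-1}\{1+O(\lambda^{-2})\},\qquad F(s_i+v)=f(c)+(-1)^i\,\frac{vwf'(c)}c+o(v).$$

Hence

$$\int_{s_i}^{\rho_i}x^{p-1}F(x)\,dx=\alpha s_i^kf(c)+(-1)^i\alpha^2\lambda^{k-1}\frac{wf'(c)}{2c}+o(\alpha\lambda^{k-1}).$$

Subtracting the case $i=1$ from the case $i=2$ gives

$$\Gamma_\alpha=\alpha\lambda^{k-1}\big[w\{2kf(c)+\alpha f'(c)/c\}+o(1)\big].\tag{14}$$

If $s_2\ge\lambda$, then $\Gamma\ge\Gamma_{\bar\alpha}$ by Lemma 1(b). If $s_2<\lambda$, then $w<\lambda-m=O(\lambda^{-1})$. In that case (14) and $\alpha(s_1)\le\bar\alpha$ show that $\Gamma_{\alpha(s_1)}$ and $\Gamma_{\bar\alpha}$ are both $o(\bar\alpha\lambda^{k-1})$. So $\Gamma\ge\Gamma_{\bar\alpha}+o(\bar\alpha\lambda^{k-1})$ on every ray. Insert this in (13), and use $m/\lambda\to1$ and $S\int_0^c2wb^k\,db=v_pc^p$. For $\delta^+$ and $\lambda>G+c$, we have $\Gamma=\Gamma_a$ on every ray meeting $B$, which gives equality.

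(b) Apply Lemma 2 with $\alpha=\alpha(s_1)\le\bar\alpha$; the cases $\alpha=0$ and $w=0$ are trivial. Here $h_1=T(s_1)-s_1\le1$, so

$$f(R)-f(R')\le\tfrac12M(c)(R'^2-R^2)\le\tfrac12M(c)\,h_1(2w+h_1).$$

The interval in (8) has length $\min(h_1,2w)$, and $\min(h_1,2w)(2w+h_1)\le4wh_1$. Since $\rho_1\le\lambda+1\le2\lambda$,

$$\Gamma\ge-2M(c)\,wh_1^2\rho_1^{k+1}=-2M(c)\,w\alpha^2\rho_1^{k-1}\ge-2a\bar\alpha M(c)\,w(2\lambda)^{k-1}.$$

Finally $w^2/m^2=(c^2-b^2)/(\lambda^2-b^2)\le c^2/\lambda^2$, and (13) gives the result. q.e.d.

**Lemma 5.** Let $f$ be nonincreasing, $\delta=\delta^+$ and $E=\{z:\delta^+(z)\in B\}$. There is a constant $C$, depending only on $p$, $G$ and $a$, such that for $\lambda\ge2G+2$ and all $c>0$,

$$\Delta(c,\theta)\le\frac{Cc^pf(c)}{\lambda^2}-\int_{B\setminus E}\{f(\|z-\theta\|)-f(c)\}\,dz .$$

The integral is nonnegative.

**Proof.** The density is at most $f(c)$ outside $B$ and at least $f(c)$ inside. It therefore suffices to show that $\operatorname{vol}E-\operatorname{vol}B\le Cc^p/\lambda^2$.

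The set function $D\mapsto\operatorname{vol}\{z:\delta^+(z)\in D\}-\operatorname{vol}D$, defined on bounded Borel sets, determines a nonnegative, locally finite measure. It consists of a finite mass on $\{\|z\|=G\}$ and, on $\{\|z\|>G\}$, the density

$$(1-\varepsilon)^{1-p}(1+\varepsilon)^{-1}-1,\qquad\varepsilon=a/\rho(\|z\|,a)^2 .$$

This density is $O(\|z\|^{-2})$ for $\|z\|\ge G+1$. If $c\le\lambda/2$, then $B\subset\{\|z\|\ge\lambda/2\}$ and the bound follows. If $c>\lambda/2$, then $B\subset\{\|z\|\le3c\}$. That set has measure $O(c^{p-2})$, and $c^{p-2}\le4c^p/\lambda^2$. q.e.d.

The last lemma is standard and is included for completeness.

**Lemma 6.** If $f$ is nonincreasing, then $X$ is minimax for every nonnegative nondecreasing $\ell$.

**Proof.** By Anderson's theorem [1], the integral of a nonnegative, integrable, radially nonincreasing function over a ball of given radius is largest when the ball is centered at the origin. Hence, for each $z$ and $n$,

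$$\int_{\|\theta-z\|\le n}\ell(\|d-\theta\|^2)f(\|z-\theta\|)\,d\theta$$

is minimized at $d=z$. Give $\theta$ the uniform prior on $\{\|\theta\|\le N\}$, and retain only observations with $\|z\|\le N-n$. The Bayes risk of any estimator is then at least

$$(1-n/N)^p\,E_0\big[\ell(\|X\|^2);\ \|X\|\le n\big].$$

Let $N\to\infty$ and then $n\to\infty$. q.e.d.
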